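# On the Budget Imbalance of Groves Mechanisms in Assignment of Many Heterogeneous Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of $p$ objects to $n$ unit demand agents with values in $[0,1]$, by mechanisms that are allocatively efficient and dominant strategy incentive compatible. For identical objects, Moulin showed that giving up individual rationality brings the worst case budget imbalance down to $O(\sqrt n)$ for every $p$. We prove that this fails for heterogeneous objects. If $p\ge n-1$, every such mechanism has imbalance $\Omega(n/\log^2 n)$, whatever rebate functions it uses, while giving no rebates at all has imbalance at most $n$. If no agent's utility may fall below $-C$, for a fixed $C\ge0$, the optimal imbalance is $\Theta(\sqrt n+2p-n)$ throughout the range $n/2\le p\le n$. Consequently, when $p\ge n-1$, every efficient and exactly budget balanced mechanism with such a utility floor lets some agent gain a constant amount by misreporting, however large $n$ is.

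## 1 Introduction

Suppose a group of $n$ agents jointly owns $p$ rooms, offices or time slots, and each agent can use at most one of them. Groves mechanisms [7] achieve allocative efficiency (AE) together with dominant strategy incentive compatibility (DSIC), but their payments cannot always sum to zero [6]. The usual remedy is to collect the Clarke payments [3] and return to each agent a *rebate* that depends only on the other bids. Whatever is left over, or is missing, is the *budget imbalance*.

Two further requirements are commonly imposed.

1. Feasibility: the mechanism never runs a deficit.
2. Individual rationality (IR): no agent ends with negative utility.

Under these requirements the problem is solved. Gujar and Narahari [8,9] showed that linear rebates fail for heterogeneous objects and proposed a non-linear mechanism, HETERO. Guo [10] proved that HETERO guarantees the same fraction of the Clarke surplus as the optimal mechanism for identical objects. In this sense heterogeneity costs nothing.

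That fraction does not tend to one when $p/n$ stays above a constant larger than $1/2$. For $p\ge n-1$, which includes the division of a house among its tenants, it is zero. For identical objects, Moulin [14] traced this failure to the participation constraint. Without IR, the imbalance is a vanishing fraction of the welfare, uniformly in $p$.

We ask whether large assignment problems with heterogeneous objects can also be brought this close to budget balance. They cannot. The obstruction is different from the one in [8], because it persists when linearity, anonymity, feasibility and IR are all dropped.

### 1.1 Relevant Work

Bailey [1] and Cavallo [2] gave early rebate schemes. Guo and Conitzer [12] and Moulin [14] found the optimal feasible and IR mechanism for identical objects. Moulin also proved that, without IR, the ratio of imbalance to welfare can be kept at most $4/(3\sqrt n)$. To our knowledge, the best earlier lower bound for heterogeneous objects without IR is the one inherited from identical objects, which is of order $\sqrt n$ in our normalization.

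Mitra and Sen [13] studied restricted domains of heterogeneous objects that allow exact balance. Nath and Sandholm [15] studied exact balance at the expense of AE. Guo [11] recently showed that, without IR, the relative loss vanishes in the public project problem. His upper bound, like our first lower bound, uses Fourier analysis of the kink in the welfare function.

Our proofs borrow three known ideas. Testing budget balance against an alternating sum goes back to Walker [16]. Controlling all prefix sums through dyadic blocks is the binary tree method of private continual counting [5]. Squares of band-limited functions are classical smoothing kernels, and are used in the study of limited independence in [4].

### 1.2 Contributions and Outline

Values lie in $[0,1]$. A mechanism has *liability* $C$ if a truthful agent's utility is always at least $-C$. Let $B_C(n,p)$ be the infimum of the worst case absolute imbalance over AE and DSIC mechanisms with liability $C$. The case $C=0$ is IR, and $C=\infty$ is no constraint. Deficits are allowed, which only strengthens the lower bounds.

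- For $p\ge n-1$ we prove $B_\infty(n,p)=\Omega(n/\log^2n)$. Thus no rebate function improves on the Clarke mechanism by more than a factor $O(\log^2 n)$ in the worst case (Theorem 2).
- For $n/2\le p\le n$ and $0\le C\le\exp(n^{1/3})$ we prove
$$B_C(n,p)=\Omega\Big(\sqrt n+\frac{2p-n}{\sqrt{\log(C+2)}}\Big).$$
For each fixed $C$ this is tight up to a constant factor (Theorem 3). In contrast, liability $1$ permits imbalance $3\sqrt n$ for identical objects, and for all the scaling based valuations of [8] (Proposition 2).
- We convert these bounds into lower bounds on the gain from misreporting in AE mechanisms that are exactly budget balanced (Theorem 4).

Section 2 gives the notation and the upper bounds. Sections 3, 4 and 5 prove the three results in turn, and Section 6 concludes. One lemma is proved in Appendix A.

## 2 Preliminaries and Notation

**Table 1.** Notation

| | |
|---|---|
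| $n\ge2$, $p$ | Numbers of agents and of objects |
| $b_i\in[0,1]^p$ | Bid of agent $i$; receiving no object has value $0$ |
| $b$, $b_{-i}$ | Bid profile, and the profile without agent $i$ |
| $W(b)$, $W(b_{-i})$ | Value of an efficient allocation, with and without agent $i$ |
| $t_i(b)$, $t(b)$ | Clarke payment of agent $i$, and the sum of these payments |
| $r_i(b_{-i})$ | Rebate to agent $i$ |
| $\Delta(b)$ | Budget imbalance, $t(b)-\sum_i r_i(b_{-i})$ |
| $s^+$, $s^-$ | $\max(s,0)$ and $\max(-s,0)$ |
| $\Vert\mu\Vert$ | Sum of the absolute values of a finitely supported function $\mu$ |

Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

The type space is convex. By Holmström's theorem [17], every AE and DSIC mechanism therefore charges agent $i$ an amount $t_i(b)-r_i(b_{-i})$. We make no regularity assumption on the $r_i$. The Clarke surplus satisfies
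$$t(b)=\sum_iW(b_{-i})-(n-1)W(b),\qquad 0\le t(b)\le n. \tag{1}$$
A truthful agent has utility $W(b)-W(b_{-i})+r_i(b_{-i})$, which is smallest at $b_i=0$. So liability $C$ means exactly that $r_i\ge-C$, and
$$B_C(n,p)=\inf_{r_1,\dots,r_n\ge-C}\ \sup_b|\Delta(b)|.$$
This quantity is non-decreasing in $p$, since we may restrict attention to bids that vanish on some of the objects.

### 2.1 Individually Rational Redistribution

**Theorem 1 (Guo [10]).** *For $n\ge p+2$, the HETERO mechanism is feasible and IR, and it returns at least the fraction*
$$e^*=1-\binom{n-1}{p}\Big/\sum_{j=p}^{n-1}\binom{n-1}{j}$$
*of the Clarke surplus at every profile.*

For fixed $\eta>0$ and $p\le(1/2-\eta)n$, the resulting imbalance is exponentially small in $n$. For larger $p$ we have the following estimate.

**Proposition 1.** *If $n/2\le p\le n$, then $B_0(n,p)\le8(2p-n)+16\sqrt n$.*

**Proof:** For $p\ge n-1$, use zero rebates and (1). Otherwise put $T=2p-n+2\sqrt n$ and $S=\lfloor n/(4T)\rfloor\le\sqrt n$. For $p\le j<p+S$,
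$$\binom{n-1}{j+1}\Big/\binom{n-1}{j}=1-\frac{2j+2-n}{j+1}\ge1-\frac{2T}{n}.$$
By Bernoulli's inequality, each of the first $S+1$ terms of the sum in Theorem 1 is at least half the first term. Hence $1-e^*\le2/(S+1)\le8T/n$, and (1) gives the claim. ∎

### 2.2 Identical Objects and Scaling Based Valuations

Following [8], valuations are *scaling based* if agent $i$ values object $j$ at $\alpha_jv_i$. Here $1\ge\alpha_1\ge\dots\ge\alpha_p\ge0$ are public and $v_i\in[0,1]$ is private. Identical objects are the case $\alpha_j=1$. The next statement is a version of Moulin's bound that also controls liability. We use it only for comparison.

**Proposition 2.** *For scaling based valuations there is a rebate function, affine in the sorted bids of the other agents, with liability $1$ and $|\Delta|\le3\sqrt n$.*

**Proof:** First take $k<n$ identical objects. Let $j(\tau)$ be the number of bids above $\tau$, and let $j_{-i}(\tau)$ be this number without agent $i$. Then $t=\int_0^1k\,\mathbf 1[j(\tau)>k]\,d\tau$. Put
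$$r_i=\int_0^1x_{j_{-i}(\tau)}\,d\tau,\qquad x_j=\frac kn\big(\mathbf 1[j\ge k]+e_j\big),$$
with $e_0,\dots,e_{n-1}$ chosen below and $e_{-1}=e_n=0$. Summing over the agents gives $\Delta=-\frac kn\int_0^1E_{j(\tau)}d\tau$, where
$$E_j=(n-k)\mathbf 1[j=k]+je_{j-1}+(n-j)e_j .$$
Let $\rho=1-1/\sqrt n$.

- If $k\ge n/2$, set $e_j=0$ for $j\ge k$, $e_{k-1}=-(n-k)/k$, and $e_{j-1}=-\min\{(n-j)/j,\rho\}e_j$ for $1\le j<k$. Then $E_j=0$ for $j\ge k$. For $j=k-1-s$ with $s\ge0$, we have $E_j=(n-j-j\rho)^+e_j$.
- If $k<n/2$, set $e_j=0$ for $j<k$, $e_k=-1$, and $e_j=-\min\{j/(n-j),\rho\}e_{j-1}$ for $k<j<n$. Then $E_j=0$ for $j\le k$. For $j=k+1+s$ with $s\ge0$, we have $E_j=(j-(n-j)\rho)^+e_{j-1}$.

In both cases $|e_j|\le1$, so $r_i\ge-1$. Also $|E_j|\le(2(s+1)+\sqrt n)\rho^s\le3\sqrt n$, because $(s+1)\rho^s\le\sum_{i\ge0}\rho^i=\sqrt n$.

For general $\alpha$, put $\alpha_{p+1}=0$. The Clarke surplus is the combination, with weights $\alpha_k-\alpha_{k+1}$, of the surpluses for $k$ identical objects, which vanish for $k\ge n$. The weights are non-negative and sum to at most $1$. Use the same combination of rebates. ∎

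## 3 Impossibility for Arbitrary Rebate Functions

We arrange the agents in a chain along which either everybody moves one object forward or nobody does. The assignment then behaves like a binary public decision, as long as all partial sums of the agents' gains from moving stay bounded. The main step is to construct an alternating sum that cancels every rebate exactly and is concentrated on such profiles.

Call a real function $\mu$ on a finite product set $A_1\times\dots\times A_n$ *balanced* if its sum over any one coordinate, with the others fixed, is zero.

**Lemma 1.** *Let $\mu\ne0$ be balanced, and associate a bid $b_i(a_i)$ with each $a_i\in A_i$. Then*
$$B_\infty(n,p)\ge\frac{n-1}{\|\mu\|}\Big|\sum_a\mu(a)W(b(a))\Big|.$$

**Proof:** By (1), $\Delta(b)+(n-1)W(b)$ is a sum of functions, each of which ignores one bid. Each of them sums to zero against $\mu$. ∎

Let $n/2\le p\le n-1$, and put $d=n-p$ and $m=2p-n+1$. Divide the objects into chain objects $o_1,\dots,o_{m-1}$ and $d$ pool objects. We write $o_m$ for any one of the pool objects. Divide the agents into $m$ chain agents and $2d-1$ pool agents. Their values are as follows, and all values not listed are zero.

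- Chain agent $i$ has a parameter $a_i\in[-\frac13,\frac13]$. Agent $1$ values $o_1$ at $\frac13+a_1$. Agent $i\ge2$ values $o_{i-1}$ at $\frac23$ and $o_i$ at $\frac23+a_i$.
- Each pool agent is either active or inactive. An active one values every pool object at $\frac13$.

**Lemma 2.** *There are functions $V_1$ and $H$ of $a=(a_1,\dots,a_m)$ such that, with $y$ active pool agents,*
$$W=V_1(a)+\tfrac13\min(y,d-1)+\mathbf 1[y\ge d]\,H(a).$$
*The function $H$ is continuous and takes values in $[0,\frac13]$. If $|a_1+\dots+a_j|\le\frac16$ for all $j$, then $H(a)=(a_1+\dots+a_m)^-$.*

**Proof:** Let $V_1$ and $V_0$ be the optimal values for the chain agents with one pool object and with none. They have no use for a second pool object, so
$$W=\max\{V_1+\tfrac13\min(y,d-1),\ V_0+\tfrac13\min(y,d)\}.$$
Since $V_1\ge V_0$, the formula holds with $H=(\frac13-V_1+V_0)^+$.

Under the condition on partial sums, give $o_j$ the price $\frac13+a_1+\dots+a_j\in[\frac16,\frac12]$. At these prices the best options of agent $1$ are $o_1$ and nothing. The best options of agent $i\ge2$ are $o_{i-1}$ and $o_i$. An allocation is optimal if it assigns all available objects and gives everyone a best option. So $i\mapsto o_i$ attains $V_1$, and $i\mapsto o_{i-1}$, with nothing for agent $1$, attains $V_0$. Hence $V_1-V_0=\frac13+\sum_ia_i$. ∎

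For $x\in\mathbb R^m$ write $S_j=x_1+\dots+x_j$ and $X=S_m$.

**Lemma 3.** *There are absolute constants $K\ge2$ and $c_0>0$ with the following property. Let $m\ge1$, $\ell=\lceil\log_2m\rceil+1$ and $\delta=1/(6K^2\ell^2)$. Then there is an integrable $f:\mathbb R^m\to\mathbb R$ such that:*

1. *For each $i$, $\int f\,dx_i=0$ for almost every $x_{-i}$.*
2. *If a measurable $G:\mathbb R^m\to[0,\frac13]$ equals $\delta X^-$ on the set $\mathcal E=\{x:|\delta S_j|\le\frac16\text{ for all }j\}$, then $\int fG\ge c_0\delta\|f\|_1>0$.*

**Proof:**

<u>Step 1: A Gaussian with small partial sums.</u> For each $h=0,\dots,\ell-1$, cut $\{1,\dots,m\}$ into consecutive blocks of length $2^h$, the last possibly shorter. Let $\mathcal I$ be the list of all these blocks, with repetitions. Each index lies in exactly $\ell$ blocks. Each prefix is a disjoint union of at most $\ell$ blocks, and the whole set is a block. Define a positive definite matrix $Q$ by
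$$x^TQx=\frac1{K^2\ell^2}\sum_{I\in\mathcal I}\Big(\sum_{i\in I}x_i\Big)^2 .$$
Its diagonal entries are $Q_{ii}=1/(K^2\ell)$.

Let $\varphi$ be the centered Gaussian density with covariance $Q^{-1}$. Under $\varphi$, a linear form $u\cdot x$ has variance $\max_{x\neq0}(u\cdot x)^2/(x^TQx)$. By Cauchy–Schwarz, $\operatorname{Var}S_j\le K^2\ell^3$. The standard deviation $\sigma$ of $X$ satisfies
$$K\ell/2\le\sigma\le K\ell. \tag{2}$$
The upper bound holds because the whole set is a block. For the lower bound, take $x=(1,\dots,1)$ and use $\sum_I|I|^2\le m2^\ell\le4m^2$.

Put $\epsilon=e^{-K^2\ell/8}$. Since $\mathcal E$ is the event that $|S_j|\le K^2\ell^2$ for all $j$, Gaussian tail bounds give
$$\int_{\mathcal E^c}\varphi\le2me^{-K^2\ell/2}\le2^\ell e^{-K^2\ell/2}\le\epsilon^2. \tag{3}$$

<u>Step 2: Truncating the frequencies.</u> Let $\psi_0=\sqrt\varphi$, which is proportional to $e^{-x^TQx/4}$. Its unitary Fourier transform $\hat\psi_0(\theta)$ is proportional to $e^{-\theta^TQ^{-1}\theta}$. Thus $|\hat\psi_0|^2$ is the centered Gaussian density with covariance $Q/4$, and each coordinate has variance $1/(4K^2\ell)$. Its mass outside the cube $[-\frac12,\frac12]^m$ is at most $2me^{-K^2\ell/2}\le\epsilon^2$.

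Let $\hat\psi$ be the restriction of $\hat\psi_0$ to this cube. Then $\psi$ is real. By Plancherel's theorem, $\|\psi\|_2\le1$ and $\|\psi-\psi_0\|_2\le\epsilon$. Therefore
$$\|\psi^2-\varphi\|_1\le\|\psi-\psi_0\|_2\,\|\psi+\psi_0\|_2\le2\epsilon. \tag{4}$$

<u>Step 3: Exact cancellation.</u> Fix a smooth probability density $\zeta$ supported in $(1,2)$. Put $g(s)=\int\zeta(\omega)\cos(\omega s)\,d\omega$ and $\xi=g''$. These are Schwartz functions, so $A=\sup_s(1+|s|)|\xi(s)|$ is a finite absolute constant. Integration by parts gives $\int\xi(s)s^-\,ds=g(0)=1$. Define
$$f(x)=\xi(X)\,\psi(x)^2 .$$

For almost every $x_{-i}$, the section $x_i\mapsto\psi(x)$ is square integrable and has Fourier transform supported in $[-\frac12,\frac12]$. Its square is therefore integrable, with Fourier transform zero outside $[-1,1]$. As a function of $x_i$, the factor $\xi(X)$ is an absolutely convergent superposition of frequencies $\omega$ with $1<|\omega|<2$. Fubini's theorem gives property 1.

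<u>Step 4: Correlation.</u> Put $\nu=1/(\sigma\sqrt{2\pi})$. By (4),
$$\|f\|_1\le\nu\|\xi\|_1+2A\epsilon .$$
In $\int fG$, first replace $\psi^2$ by $\varphi$, and then replace $G$ by $\delta X^-$. By (4) and (3), the two errors are at most $2A\epsilon/3$ and $A\epsilon^2$. So
$$\int fG\ge\delta\nu\int\xi(s)\,s^-e^{-s^2/(2\sigma^2)}ds-2A\epsilon .$$
The last integral tends to $1$ as $\sigma\to\infty$. By (2), $\sigma\ge K/2$ and $\delta\nu\ge1/(18K^3\ell^3)$. We can therefore fix $K$ so large that, for all $m$, the integral is at least $\frac12$ and $2A\epsilon\le\delta\nu/4$. Then $\int fG\ge\delta\nu/4$ and $\|f\|_1\le\nu(\|\xi\|_1+1)$, which gives property 2. ∎

The three lemmas give our main impossibility theorem.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $n/2\le p\le n-1$,*
$$B_\infty(n,p)\ge\frac{c\,n}{\sqrt{n-p}\,\log^2(2p-n+2)} .$$
*In particular, for every $p\ge n-1$,*
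$$\frac{c\,n}{\log^2n}\le B_\infty(n,p)\le n .$$

**Proof:** Take $f$ and $\delta$ from Lemma 3. Let $\operatorname{cl}(s)$ be the point of $[-\frac13,\frac13]$ nearest to $s$, and put
$$G(x)=H(\operatorname{cl}(\delta x_1),\dots,\operatorname{cl}(\delta x_m)).$$
On $\mathcal E$ we have $|\delta x_i|\le\frac13$ for all $i$, so Lemma 2 gives $G=\delta X^-$ there.

Choose a finite grid in $[-\frac13,\frac13]$. Let $\tau(s)$ be the grid point nearest to $\operatorname{cl}(\delta s)$, taking the smaller one in a tie. For a vector $a$ of grid points, define
$$\mu_1(a)=\int f(x)\prod_i\mathbf 1[\tau(x_i)=a_i]\,dx .$$
By property 1, $\mu_1$ is balanced, and clearly $\|\mu_1\|\le\|f\|_1$. Since $H$ is uniformly continuous, $\sum_a\mu_1(a)H(a)$ tends to $\int fG$ as the grid is refined. For a fine enough grid, property 2 gives
$$\sum_a\mu_1(a)H(a)\ge\tfrac12c_0\delta\|\mu_1\|>0 .$$

On the activity patterns of the $2d-1$ pool agents, put $\mu_2=(-1)^y$. This function is balanced, and
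$$\frac{\big|\sum\mu_2\,\mathbf 1[y\ge d]\big|}{\|\mu_2\|}=2^{-(2d-1)}\binom{2d-2}{d-1}\ge\frac1{4\sqrt d}.$$

The product $\mu_1\mu_2$ is balanced in all $n$ coordinates. The first two terms of the formula in Lemma 2 sum to zero against it. Lemma 1 now gives
$$B_\infty(n,p)\ge\frac{(n-1)c_0\delta}{8\sqrt d}.$$
Since $\ell=O(\log(m+1))$ and $m+1=2p-n+2$, the first claim follows. The second follows from the case $p=n-1$, monotonicity in $p$, and (1). ∎

*Note:* Since $W\le n$ on our domain, the worst case ratio of absolute imbalance to welfare is at least $c/\log^2n$ when $p\ge n-1$. This remains true on the larger type space $\mathbb R_+^p$. For identical objects, Moulin's bound on the same ratio is $4/(3\sqrt n)$.

Taking $p=\lceil n/2\rceil$ in Theorem 2 and using monotonicity, we also have
$$B_\infty(n,p)=\Omega(\sqrt n)\qquad\text{for all }p\ge n/2. \tag{5}$$

## 4 Rebate Functions with Bounded Liability

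Theorem 2 covers mechanisms that impose arbitrarily large losses on individual agents. When these losses are bounded by a constant, we can remove the logarithmic factor and treat all $p\ge n/2$.

The construction uses a large common pool of objects and $k$ small groups of $M-1$ objects each. There are $k+2$ types of agent, and all values not listed are zero.

- Type $0$ values no object.
- Type $*$ values each pool object at $1$.
- Type $h\in\{1,\dots,k\}$ values each pool object and each object of group $h$ at $1$.

A *state* $z=(z_0,z_*,z_1,\dots,z_k)$ records the number of agents of each type. Its *size* is the sum of its entries. The demand that reaches the pool is
$$Y(z)=z_*+\sum_{h=1}^k(z_h-M+1)^+ .$$
Let $\mathbf e_\tau$ be the unit vector of type $\tau$. For a function $\mu$ on states of size $n$, define a function on states of size $n-1$ by
$$\partial\mu(z')=\sum_\tau(z'_\tau+1)\,\mu(z'+\mathbf e_\tau).$$
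The equation $\partial\mu=0$ is the anonymous form of balance. Bounded liability lets us tolerate a small error in this equation. The next lemma makes the error exponentially small in the number of groups. It is proved in Appendix A.

**Lemma 4.** *Let $k,M,n$ be integers with $18\le k\le M$, $kM\le n/8$ and $kM^2\ge n$. There are a real function $\mu$ on states of size $n$ and an integer $q$ with $1\le q\le(n-kM)/2+k+3\sqrt n$ such that*
$$\sum_{z:\,Y(z)=q}\mu(z)=1,\qquad\|\mu\|=O\Big(\frac n{M\sqrt k}\Big),\qquad\|\partial\mu\|=O\big(ne^{-k/72}\big).$$
*Moreover, $\partial\mu(z')=0$ unless $z'_0+1\ge n/4$.*

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $n/2\le p\le n$ and $0\le C\le\exp(n^{1/3})$,*
$$c\Big(\sqrt n+\frac{2p-n}{\sqrt{\log(C+2)}}\Big)\le B_C(n,p)\le8(2p-n)+16\sqrt n .$$

**Proof:** The upper bound is Proposition 1. Put $D=2p-n$. By (5), it suffices to prove $B_C(n,p)=\Omega(D/\sqrt{\log(C+2)})$.

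<u>Step 1: Parameters.</u> Let $k=\lceil K_1\log(C+2)\rceil$, where the absolute constant $K_1\ge72$ is fixed in Step 3 and depends only on the constants in Lemma 4. Then $18\le k\le3K_1n^{1/3}$. Put $K_2=16(3K_1)^{3/2}$.

If $D<K_2\sqrt{nk}$, then (5) already gives the claim. So assume $D\ge K_2\sqrt{nk}$, which implies $k^2\le D/16$. Put $M=\lfloor D/(8k)\rfloor$. Then
$$M\ge\frac D{16k}\ge k,\qquad kM\le\frac D8\le\frac n8,\qquad kM^2\ge\frac{D^2}{256k}\ge n .$$
Take $\mu$ and $q$ from Lemma 4. We use pools of three sizes, $g\in\{q-1,q,q+1\}$, and all unused objects have value zero. There are enough objects, since
$$k(M-1)+q+1\le\frac n2+\frac D{16}+4\sqrt n\le\frac{n+D}2=p .$$

<u>Step 2: Averaging the rebates.</u> Take rebates $r_i\ge-C$, and let $B=\sup_b|\Delta(b)|$. We may assume $B\le n$.

With pool size $g$, the optimal value for any set of agents is the number of those not of type $0$, minus $(Y-g)^+$. By (1), the Clarke surplus at a state $z$ of size $n$ is
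$$t_g(z)=(n-1)(Y(z)-g)^+-\sum_\tau z_\tau\,(Y(z-\mathbf e_\tau)-g)^+ .$$
Terms with $z_\tau=0$ are omitted, here and below.

For a state $z'$ of size $n-1$, let $\rho_g(z')$ be the average of $r_i(b_{-i})$ over all $i$ and all arrangements of the types in $z'$ among the other agents. Averaging $\Delta$ over the arrangements of $z$ gives
$$\Big|t_g(z)-\sum_\tau z_\tau\rho_g(z-\mathbf e_\tau)\Big|\le B. \tag{6}$$
Since $\rho_g\ge-C$ and $t_g\le n$, it follows that $z_0\rho_g(z-\mathbf e_0)\le n(C+2)$. Hence $|\rho_g|\le4(C+2)$ on the support of $\partial\mu$.

<u>Step 3: Testing against $\mu$.</u> For every integer $Y$,
$$(Y-q+1)^+-2(Y-q)^++(Y-q-1)^+=\mathbf 1[Y=q].$$
Put $\Phi(z')=\mathbf 1[Y(z')=q]+\rho_{q-1}(z')-2\rho_q(z')+\rho_{q+1}(z')$. Then $|\Phi|\le17(C+2)$ on the support of $\partial\mu$. Taking the second difference of (6) in $g$ gives
$$\Big|(n-1)\mathbf 1[Y(z)=q]-\sum_\tau z_\tau\Phi(z-\mathbf e_\tau)\Big|\le4B .$$
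By the definition of $\partial$,
$$\sum_z\mu(z)\sum_\tau z_\tau\Phi(z-\mathbf e_\tau)=\sum_{z'}\partial\mu(z')\Phi(z').$$
Summing against $\mu$ therefore yields
$$n-1\le4B\|\mu\|+17(C+2)\|\partial\mu\| .$$
The last term is $O(n(C+2)^{1-K_1/72})$. Fix $K_1$ so that it is at most $n/4$ for all $C\ge0$. Then
$$B=\Omega\big(n/\|\mu\|\big)=\Omega\big(M\sqrt k\big)=\Omega\big(D/\sqrt k\big),$$
as required. ∎

*Note:* For each fixed $C$, Theorem 3 shows that $B_C(n,p)$ has order exactly $\sqrt n+2p-n$. Thus HETERO, or the Clarke mechanism when $p\ge n-1$, stays within a constant factor of optimal when its competitors may run deficits and violate IR by a fixed amount. If $p\ge(1/2+\eta)n$ for a fixed $\eta>0$, even liability polynomial in $n$ leaves an imbalance of order at least $n/\sqrt{\log n}$.

## 5 Exact Budget Balance with Approximate Incentives

One might try to escape these bounds by balancing the budget exactly and tolerating a small incentive to lie. Call a mechanism *$\varepsilon$-DSIC* if no agent gains more than $\varepsilon$ by misreporting, at any profile.

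This works for scaling based valuations. Sharing the imbalance of Proposition 2 equally gives an exactly balanced mechanism that is $(6/\sqrt n)$-DSIC and has liability $1+3/\sqrt n$. For general heterogeneous objects the incentive to lie is much larger.

**Theorem 4.** *Let $C\in[0,\infty]$. If an AE and $\varepsilon$-DSIC mechanism on $[0,1]^p$ has liability $C$ and its payments always sum to zero, then $\varepsilon\ge B_C(n,p)/(3n)$. In particular, for $p\ge n-1$:*

1. *$\varepsilon=\Omega(1/\log^2n)$, with no assumption on liability.*
2. *$\varepsilon=\Omega(1/\sqrt{\log(C+2)})$ if $C\le\exp(n^{1/3})$.*

**Proof:** Fix $i$ and $b_{-i}$. Let $\pi_o\in[0,1]$ be the decrease in $W(b_{-i})$ when object $o$ is removed. Treat receiving nothing as an option with value and price zero. By AE, the option $o(\beta)$ assigned to the bid $\beta$ maximizes $\beta_o-\pi_o$, and the Clarke payment is $\pi_{o(\beta)}$. Write the actual payment as $\pi_{o(\beta)}+e(\beta)$.

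The vector $\pi$ is itself a type, and it is indifferent among all options at these prices. Since it could report $\beta$, we have $e(\beta)\ge e(\pi)-\varepsilon$.

For $0<\eta<1$, let $\beta'=\pi+\eta(\beta-\pi)$. The types $\beta$ and $\beta'$ have the same best options, so $e(\beta)\le e(\beta')+\varepsilon$. Type $\beta'$ could report $\pi$, so $e(\beta')\le e(\pi)+\varepsilon+2\eta$. Letting $\eta\to0$, we find that all values of $e$ lie in $[e(\pi)-\varepsilon,\,e(\pi)+2\varepsilon]$.

Define $r_i(b_{-i})=-e(0)$. This is the utility of the zero type, so $r_i\ge-C$. The Groves payment $t_i-r_i$ differs from the actual payment by at most $3\varepsilon$. This Groves mechanism therefore has imbalance at most $3n\varepsilon$. The two special cases follow from Theorems 2 and 3 and monotonicity in $p$. ∎

## 6 Conclusion

For identical or scaling based objects, a bounded relaxation of IR makes efficient and truthful assignment nearly budget balanced in large groups. We showed that, for heterogeneous objects, the imbalance stays linear in $n$ under any fixed relaxation once $p/n$ exceeds a constant larger than $1/2$. When $p\ge n-1$, removing the participation constraint altogether saves at most a factor $O(\log^2n)$.

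Two questions about unlimited liability remain open. Our bounds do not decide whether $B_\infty(n,n)$ is of order $n$ or is $o(n)$. They also give nothing beyond order $\sqrt n$ for $B_\infty(n,p)$ when $p/n$ is a constant strictly between $1/2$ and $1$. By Theorem 3, a mechanism with imbalance $n^{1-\eta}$ in that range, for a fixed $\eta>0$, would need liability exponential in a power of $n$.

## References

1. M. J. Bailey. The demand revealing process: To distribute the surplus. *Public Choice*, 91(2):107–126, 1997.
2. R. Cavallo. Optimal decision-making with minimal waste: Strategyproof redistribution of VCG payments. In *AAMAS*, pages 882–889, 2006.
3. E. Clarke. Multipart pricing of public goods. *Public Choice*, 11, 1971.
4. I. Diakonikolas, D. M. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. In *FOCS*, 2010.
5. C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.
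6. J. R. Green and J.-J. Laffont. *Incentives in Public Decision Making*. North-Holland, 1979.
7. T. Groves. Incentives in teams. *Econometrica*, 41:617–631, 1973.
8. S. Gujar and Y. Narahari. On optimal linear redistribution of VCG payments in assignment of heterogeneous objects. arXiv:0812.4792, 2008.
9. S. Gujar and Y. Narahari. Redistribution mechanisms for assignment of heterogeneous objects. *Journal of Artificial Intelligence Research*, 41:131–154, 2011.
10. M. Guo. Worst-case optimal redistribution of VCG payments in heterogeneous-item auctions with unit demand. In *AAMAS*, pages 745–752, 2012.
11. M. Guo. Asymptotically optimal public project redistribution without bounded precision: A complex-analytic proof. arXiv:2610.10995, 2026.
12. M. Guo and V. Conitzer. Worst-case optimal redistribution of VCG payments in multi-unit auctions. *Games and Economic Behavior*, 67:69–98, 2009.
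13. M. Mitra and A. Sen. Efficient allocation of heterogenous commodities with balanced transfers. *Social Choice and Welfare*, 35:29–48, 2010.
14. H. Moulin. Almost budget-balanced VCG mechanisms to assign multiple objects. *Journal of Economic Theory*, 144:96–119, 2009.
15. S. Nath and T. Sandholm. Efficiency and budget balance in general quasi-linear domains. arXiv:1610.01443, 2016.
16. M. Walker. On the nonexistence of a dominant strategy mechanism for making optimal public decisions. *Econometrica*, 48:1521–1540, 1980.
17. B. Holmström. Groves' scheme on restricted domains. *Econometrica*, 47:1137–1144, 1979.

## A Proof of Lemma 4

We write $\mu$ as an integral over a parameter $u\in[0,1]$, in such a way that $\partial\mu$ consists only of boundary terms. The mass of the integrand peaks near $u=\frac12$ and is exponentially smaller at both ends.

### A.1 The Construction

Let $\Lambda(u)=\log(2-\frac12e^{u/2})$. With $E=e^{u/2}$, we have $\Lambda'=-E/(8-2E)$ and $\Lambda''=-E/(4-E)^2$. So on $[0,1]$,
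$$\Lambda\ge0,\qquad|\Lambda'|\le1,\qquad-\tfrac13\le\Lambda''\le-\tfrac19 .$$
Let $\beta=-\Lambda'(\frac12)$, which lies in $(0,\frac14)$. Put
$$w=\Big\lceil\frac{n-kM}2+\beta kM\Big\rceil,\qquad y=n-kM-w,\qquad\kappa=\frac yw,$$
$$L=\frac w{2M},\qquad R=\frac L{\sqrt k},\qquad s_0=\Big\lfloor\frac{\kappa L}2\Big\rfloor .$$
The hypotheses of the lemma give $n\ge8\cdot18^2$ and
$$\frac n4\le y\le\frac{n-kM}2\le w,\qquad w\ge\frac{7n}{16},\qquad s_0\le\frac n8,\qquad\sqrt k\le R\le\frac n{2M\sqrt k}\le\frac{\sqrt n}2 . \tag{7}$$

For an integer $s\ge0$ and a vector $j=(j_1,\dots,j_k)$ of non-negative integers with sum $|j|$, define $z(s,j)$ by
$$z_0=w+(s-s_0)+|j|,\qquad z_*=y-(s-s_0),\qquad z_h=M-j_h .$$
These entries sum to $n$. Put
$$\omega(s,j)=\frac{w!\,y!\,(M!)^k}{z_0!\,z_*!\,\prod_hz_h!},$$
with $\omega=0$ if some entry is negative.

For $u\in[0,1]$, define
$$P_s(u)=e^{-L(1-u)}\frac{(L(1-u))^s}{s!},\qquad\gamma_0(u)=1,\qquad\gamma_a(u)=L^a\Big(\frac{u^a}{a!}-\frac{u^{a-1}}{(a-1)!}\Big)\quad(a\ge1).$$
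Note that $\gamma_a\le0$ for $a\ge1$. Put
$$F_u(s,j)=P_s(u)\prod_h\gamma_{j_h}(u),\qquad f(s,j)=L\int_0^1F_u(s,j)\,du .$$
The functions $P$, $\gamma$, $F$ and $f$ are taken to be zero when an index is negative. Finally, let
$$\mu(z(s,j))=(-1)^s\,\omega(s,j)f(s,j),$$
and let $\mu=0$ at all other states. We normalize $\mu$ at the end.

We have $P_s'=L(P_s-P_{s-1})$ and $\gamma_a'=L\gamma_{a-1}$. The product rule gives
$$f(s,j)-f(s-1,j)+\sum_hf(s,j-\mathbf e_h)=F_1(s,j)-F_0(s,j).$$
Every state in the support of $\partial\mu$ has the form $z'=z(s,j)-\mathbf e_0$ with $s\ge0$ and $j\ge0$. For such a state, $z'+\mathbf e_*=z(s-1,j)$ and $z'+\mathbf e_h=z(s,j-\mathbf e_h)$. In each term of $\partial\mu(z')$, the factor $z'_\tau+1$ cancels against a factorial and leaves the same weight. Hence
$$\partial\mu(z')=(-1)^s(z_0'+1)\,\omega(s,j)\big(F_1(s,j)-F_0(s,j)\big). \tag{8}$$
By (7), $z_0'+1\ge w-s_0\ge n/4$. This proves the assertion about the support.

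### A.2 Upper Bounds on the Norms

For integers $a_0\ge1$ and $a\ge0$,
$$e^{-(a-a_0)^2/a_0}\le\frac{a_0!\,a_0^{\,a-a_0}}{a!}\le1. \tag{9}$$
To see this, let $r=|a-a_0|$. If $a\ge a_0$, the middle term is $\prod_{i=1}^r(1+i/a_0)^{-1}$, and we use $1+x\le e^x$. If $a<a_0$, it is $\prod_{i=0}^{r-1}(1-i/a_0)$, whose logarithm is at least $a_0\int_0^{r/a_0}\log(1-x)\,dx\ge-r^2/a_0$.

By (9), $\omega(s,j)\le\bar\omega(s,j):=\kappa^{s-s_0}(2L)^{-|j|}$. Direct summation gives
$$\sum_{a\ge0}|\gamma_a(u)|(2L)^{-a}=2-\tfrac12e^{u/2}=e^{\Lambda(u)}.$$
Therefore
$$Z(u):=\sum_{s,j}\bar\omega(s,j)|F_u(s,j)|=\kappa^{-s_0}\exp\big((\kappa-1)L(1-u)+k\Lambda(u)\big).$$
Our choice of $w$ gives $(\log Z)'(\frac12)=(w-y)/(2M)-k\beta\in[0,1]$. Also $(\log Z)''=k\Lambda''$. With $Z_*=Z(\frac12)$, Taylor's theorem gives
$$e^{-1/2-kv^2/6}\le Z(\tfrac12+v)/Z_*\le e^{1/2-kv^2/18}\qquad\text{for }|v|\le\tfrac12. \tag{10}$$
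From (8) and (10),
$$\|\mu\|\le L\int_0^1Z(u)\,du=O(RZ_*),\qquad\|\partial\mu\|\le n\big(Z(0)+Z(1)\big)=O\big(ne^{-k/72}Z_*\big). \tag{11}$$

### A.3 A Level Set with Large Mass

Fix $u$ with $|u-\frac12|\le1/(2\sqrt k)$. By (10), $Z(u)\ge Z_*/2$. Consider the probability distribution $\bar\omega|F_u|/Z(u)$ on the pairs $(s,j)$. Its coordinates are independent, and we have three moment bounds.

- The variable $s$ is Poisson with mean $\kappa L(1-u)$. By (7), $\mathbb E(s-s_0)^2\le L+(1+R/2)^2\le4R^2$.
- For each $h$, $\mathbb Ej_h^2\le\sum_{a\ge1}a^22^{-a}/(a-1)!=\frac{11}8e^{1/2}<3$.
- The number $J$ of indices $h$ with $j_h=0$ is binomial with success probability $e^{-\Lambda(u)}$, which is $1$-Lipschitz in $u$. With $J_*=ke^{-\Lambda(1/2)}$, this gives $\mathbb E(J-J_*)^2\le k/4+k/4$.

Apply Markov's inequality to $(s-s_0)^2$, $\sum_hj_h^2$ and $(J-J_*)^2$, each with failure probability $\frac16$. It shows that the set
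$$\mathcal G=\Big\{(s,j):\ |s-s_0|\le5R,\ \ \sum_hj_h^2\le18k,\ \ |J-J_*|\le2R\Big\}$$
has probability at least $\frac12$. This set does not depend on $u$.

On $\mathcal G$ all entries of $z(s,j)$ are non-negative, because $5R<n/4$ and $j_h\le\sqrt{18k}\le M$. Moreover, $|j|\le18k$. So (7), $k^2\le n/8$ and $k\le M$ imply
$$\frac{(s-s_0)^2}y+\frac{(s-s_0+|j|)^2}w+\sum_h\frac{j_h^2}M=O(1).$$
By (9), $\omega=\Omega(\bar\omega)$ on $\mathcal G$.

Wherever $F_u(s,j)$ is non-zero, its sign is $(-1)^{k-J}$, independently of $u$. There is thus no cancellation in the integral defining $f$. Integrating over our interval of $u$, which has length $1/\sqrt k$, gives
$$\sum_{(s,j)\in\mathcal G}|\mu(z(s,j))|=\Omega(RZ_*).$$

Now $Y(z(s,j))=y-(s-s_0)+J$. The sign of $\mu$ is $(-1)^{s+k-J}$, so it is constant on each level set of $Y$. On $\mathcal G$, the function $Y$ takes at most $14R+1$ values. One of these values, $q$, therefore satisfies
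$$\Big|\sum_{z:\,Y(z)=q}\mu(z)\Big|=\Omega(Z_*).$$
By (7),
$$1\le y-5R\le q\le y+5R+k\le\frac{n-kM}2+k+3\sqrt n .$$
Divide $\mu$ by its sum over this level set. The bounds (11), with $R\le n/(2M\sqrt k)$, become those stated in the lemma. ∎
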